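\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\JP}{J_{\mathrm P}}
\newcommand{\JL}{J_{\mathrm L}}

\begin{document}

\begin{center}
{\Large\bf Quickest Change Detection under Data-Driven\\[2pt] Transient Dynamics: The Limits of Adaptivity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A change that passes through $L$ phases with known densities is to be detected, with average run length (ARL) to false alarm at least $\gamma$. For fixed $L$ and deterministic durations, not knowing the durations is known to cost nothing to first order. Here $L$ may grow, the transitions may be triggered by past observations, and the worst-case delay is determined to first order under Lorden's and Pollak's criteria. For phases with uniformly bounded $\chi^2$-divergences, Kullback--Leibler divergences bounded away from zero, and $L=O((\log\gamma)^{2-\epsilon})$, the delay is the time at which a minimal causal divergence reaches $\log\gamma$. The known worst-case formula survives for $L=o(\log\gamma)$, and in general no further. For periodically repeating densities and $L$ proportional to $\log\gamma$, the optimum is attained by a new recursive CuSum algorithm. For unit-variance Gaussian data whose mean changes from $0$ and then alternates between $\pm\mu$, with $\mu\to0$ and $L\mu^3+\log(1/\mu)=o(\log\gamma)$, the optimal delay is asymptotic to $2(\log\gamma+Lu)/\mu^2$, where $\sinh u-u=2\log\gamma/L$. When $L\gg\log\gamma$ this grows as $L^{2/3}$, whereas deterministic durations cost at most order $L^{1/2}$.
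\end{abstract}

\section{Introduction}

Quickest change detection (QCD) is concerned with raising an alarm soon after the distribution of an observed sequence changes, while keeping the ARL to false alarm above a level $\gamma$. In many systems the change unfolds in stages. Zou, Fellouris and Veeravalli \cite{zfv} model this by $L$ post-change phases with known densities and unknown, deterministic durations. For fixed $L$, they show that one recursive algorithm is first-order optimal for all durations. The largest value of their delay formula is $\log\gamma/I$, where $I$ is the smallest Kullback--Leibler (KL) divergence of a phase from the pre-change density.

In this work we determine how far that guarantee extends. A transient may involve many transitions, and these may be caused by the signal itself: a relay trips, a controller changes mode, or an intruder reacts to the measurements. Lorden's criterion already allows the \emph{first} change-point to depend on the data \cite{ritov,moustakides}. We grant the same freedom to the later ones, and let their number grow with $\gamma$.

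\subsection{Related Work}

The dynamic CuSum algorithm was proposed in \cite{rjdv} and analyzed in \cite{zfv}, where its weighted version (WD-CuSum) was introduced. Later work treats non-stationary post-change laws of known or parametric form \cite{ltv}, and unknown transients for which a stochastic ordering supplies a least favorable law \cite{molloy,hou}. We assume no such ordering.

When the number of switches is unrestricted, the worst case is governed by a memoryless mixture of densities. This holds for moving anomalies in QCD \cite{rmv} and for tests against an adaptive adversary \cite{bhlp}, where feedback does not change the Stein exponent. With a budget on the switches, we find that feedback can change the order of the delay.

The closest work with such a budget is that of Wu \cite{wu}, on sequential audits in which the best of several predictors switches predictably a bounded number of times. There the delay is determined up to constant factors, and is linear in the post-change budget until it saturates at the ARL. The lower bound in \cite{wu} replaces a hidden label when its posterior probability becomes large. Our least favorable transitions are also driven by the posterior. Our densities are known, however, and we obtain exact constants and a different growth law.

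We borrow several techniques. Dynamic programming on posteriors is standard for feedback capacity \cite{pcvw}, and projecting a weight vector in order to track a switching target goes back to \cite{hw}. Our delay bound rests on a sequential form of Csisz\'ar's Pythagorean inequality \cite{csiszar}, whose one-step form underlies \cite{bhlp}. The smoothing in Section~\ref{sec:window} is adapted from Liu, van Handel and Verd\'u \cite{lhv}. The Gaussian calculation is guided by the smooth-fit principle of singular control \cite{bsw}.

\subsection{Main Contributions}

Our first contribution concerns $m$ fixed densities that repeat periodically, with $L/\log\gamma\to\kappa<\infty$. We prove a lower bound $t(\kappa)\log\gamma$ on the worst-case average detection delay (WADD) of every stopping rule, and attain it to first order with a recursion of dimension $m$. If some mixture of the densities is closer to the pre-change density than each of them, then $t(\kappa)>1/I$ for every $\kappa>0$.

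Our second contribution is a variational formula for the first-order minimax delay with arbitrary phases. It requires $L=O((\log\gamma)^{2-\epsilon})$, bounded $\chi^2$-divergences, and $I$ bounded away from zero. It reduces to $\log\gamma/I$ when $L=o(\log\gamma)$.

Our third contribution is a closed form for weak Gaussian signals of alternating sign, in the range stated in the abstract. It implies that data-driven durations are polynomially more costly than deterministic ones.

All our optimality results are first-order and concern the worst case over transitions, whereas \cite{zfv} gives a formula for each vector of durations.

\subsection{Paper Organization}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:alg} defines two algorithms, and Section~\ref{sec:arl} bounds their ARL. Section~\ref{sec:asy} contains the matching bounds on the delay. Section~\ref{sec:gauss} solves the Gaussian case, and Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

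\section{Problem Model}\label{sec:model}

Let $f_0,f_1,\dots,f_L$ be known densities on a standard Borel space, with $f_i\ll f_0$. We assume throughout that
\begin{equation}\label{eq:ass}
I=\min_{1\le i\le L}D(f_i\|f_0)>0,\qquad \alpha=\max_{1\le i\le L}\int\frac{f_i^2}{f_0}<\infty .
\end{equation}
The second condition is stronger than the finiteness of the KL divergences assumed in \cite{zfv}.

A \emph{mechanism} is a joint law $Q$ of phases and observations $(\Theta_k,X_k)_{k\ge1}$ such that $1\le\Theta_1\le\Theta_2\le\dots\le L$ and
\[
X_k\sim f_{\Theta_k}\quad\text{given }\Theta_1,\dots,\Theta_k,X_1,\dots,X_{k-1}.
\]
Thus the next phase may be any randomized function of the past. As in \cite{zfv}, a phase may have duration zero. Deterministic sequences $(\Theta_k)$ give the model of \cite{zfv}. A mixture of mechanisms is a mechanism.

Under $\PP_\infty$ the observations are i.i.d.\ with density $f_0$. Under $\PP_v^Q$ this holds for the first $v-1$ of them, and the rest are generated independently of these by $Q$. The decision maker sees only $\F_k=\sigma(X_1,\dots,X_k)$, and chooses a stopping time in $\mathcal C_\gamma=\{\tau:\E_\infty\tau\ge\gamma\}$. The WADD in the sense of Pollak \cite{pollak} and of Lorden \cite{lorden} is
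\[
\JP(\tau)=\sup_{Q,v}\E_v^Q[\tau-v\mid\tau\ge v],\qquad
\JL(\tau)=\sup_{Q,v}\operatorname{ess\,sup}\E_v^Q[(\tau-v)^+\mid\F_{v-1}].
\]
Their infima over $\mathcal C_\gamma$ are denoted by $\JP^*\le\JL^*$.

The model is \emph{periodic} if $f_{i+m}=f_i$ for $i\ge1$, where $2\le m\le L$. In that case mechanisms also make sense with $L=\infty$, and we call these \emph{unbudgeted}.

\subsection{Notation}

We write $\Lambda_n^Q$ for the likelihood ratio of $X_1,\dots,X_n$ under $Q$ against $\PP_\infty$, and set
\[
D_n(Q)=\E_Q\log\Lambda_n^Q,\qquad K(n)=\inf_Q D_n(Q),
\]
where the infimum is over mechanisms with $L$ phases.

In a periodic model, let $\Delta$ be the simplex of laws on $\{1,\dots,m\}$. For $q\in\Delta$, let
\[
f_q=\sum_iq(i)f_i,\qquad B(q,x)(i)=\frac{q(i)f_i(x)}{f_q(x)},\qquad \underline I=\min_{q\in\Delta}D(f_q\|f_0),
\]
with $B(q,x)=q$ if $f_q(x)=0$. Passing from $f_i$ to $f_j$ takes $c(i,j)=(j-i)\bmod m$ transitions. For $p,q\in\Delta$, let $c(p,q)$ be the least expected value of $c(i,j)$ over couplings of $p$ and $q$. This function is continuous, jointly convex, at most $m-1$, and satisfies the triangle inequality.

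\section{The Algorithms}\label{sec:alg}

\subsection{Projected CuSum}

Consider a periodic model, and fix a price $\lambda>0$ per transition. For a continuous function $V$ on $\Delta$, define
\[
\mathcal TV(q)=D(f_q\|f_0)+\int f_q(x)V(B(q,x)),\qquad
\mathcal HV(p)=\min_{q\in\Delta}\{\lambda c(p,q)+\mathcal TV(q)\}.
\]
The operator $\mathcal H$ describes an opponent who pays both for the transitions it makes and for the information it reveals.

\begin{proposition}\label{prop:bellman}
There is a unique number $g(\lambda)$ for which $\mathcal HV=V+g(\lambda)$ has a continuous solution. A solution can be chosen convex, with $V(p)-V(p')\le\lambda c(p,p')$. Moreover,
\begin{equation}\label{eq:g}
\max\{\underline I,\ I+\log(1-e^{-\lambda})\}\le g(\lambda)\le\min\{I,\ \underline I+\lambda m\}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:bellman}.\end{proof}

Fix such a $V$, and let $\Pi(p)$ be a Borel choice of minimizer in $\mathcal HV(p)$. Starting from any $p_0\in\Delta$ and $W_0=0$, the \emph{projected CuSum} algorithm computes
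\begin{equation}\label{eq:rec}
q_k=\Pi(p_{k-1}),\quad p_k=B(q_k,X_k),\quad Y_k=\log\frac{f_{q_k}(X_k)}{f_0(X_k)},\quad W_k=W_{k-1}^++Y_k,
\end{equation}
and stops at $\widetilde\tau(b)=\inf\{k:W_k\ge b\}$, where $b>0$.

\begin{example}
Let $m=2$ and identify $q$ with $q(1)$, so that $c(p,q)=|p-q|$. Let $q_-$ minimize $\mathcal TV(q)+\lambda q$, and let $q_+$ minimize $\mathcal TV(q)-\lambda q$. Since $\mathcal TV$ is convex, we may take $\Pi(p)=\min\{\max\{p,q_-\},q_+\}$. The algorithm then updates the posterior by Bayes' rule, clips it to $[q_-,q_+]$, and feeds the resulting likelihood ratio to a CuSum.
\end{example}

\subsection{Smoothed Window Rule}\label{sec:window}

For arbitrary phases we use a rule that is not recursive. Fix a window length $n$. Let $P_k$ be the operator that integrates the $k$-th argument of a function against $f_0$, and let $\mathcal M=\prod_{k=1}^n(\mathrm{Id}+P_k/n)$. For $G\ge0$,
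\begin{equation}\label{eq:M}
\mathcal MG\ge G,\qquad \E_\infty\mathcal MG\le e\,\E_\infty G.
\end{equation}

We use the following theorem of Tops\o e \cite{topsoe}. If $\mathcal Q$ is a convex set of laws and $K=\inf_{Q\in\mathcal Q}D(Q\|P)<\infty$, then there is a law $Q^\circ\ll P$ with $D(Q\|P)\ge D(Q\|Q^\circ)+K$ for all $Q\in\mathcal Q$. In our setting it gives a function $\Lambda^\circ\ge0$ of $n$ observations with
\begin{equation}\label{eq:proj}
\E_\infty\Lambda^\circ=1,\qquad \E_Q\log\Lambda^\circ\ge K(n)\quad\text{for every mechanism }Q.
\end{equation}
Put $F_n=\mathcal M(\Lambda^\circ\wedge\alpha^n)$ and
\[
\widehat\tau(n)=\inf\{k\ge n:F_n(X_{k-n+1},\dots,X_k)\ge2e\gamma\}.
\]

\section{Lower Bounds on the ARL}\label{sec:arl}

\begin{theorem}\label{thm:arl}
For all $\lambda$, $b$ and $n$, we have $\E_\infty\widetilde\tau(b)\ge e^b$ and $\E_\infty\widehat\tau(n)\ge\gamma$.
\end{theorem}
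\begin{proof}
Let $R_0=0$ and $R_k=(1+R_{k-1})e^{Y_k}$. Then $R_k\ge e^{W_k}$, and $R_k-k$ is a $\PP_\infty$-martingale. If $\E_\infty\widetilde\tau<\infty$, optional stopping and Fatou's lemma give $\E_\infty\widetilde\tau\ge\E_\infty R_{\widetilde\tau}\ge e^b$.

For the second rule, \eqref{eq:M}, Markov's inequality and a union bound give $\PP_\infty(\widehat\tau>x)\ge1-x/(2\gamma)$. Integrate over $0\le x\le2\gamma$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asy}

We begin with periodic models, for which we define
\begin{equation}\label{eq:t}
t(\kappa)=\inf_{\lambda>0}\frac{1+\lambda\kappa}{g(\lambda)},\qquad\kappa\ge0,
\end{equation}
with $1/0=\infty$. By \eqref{eq:g}, $t(\kappa)$ is finite and $t(0)=1/I$.

\subsection{Asymptotic Universal Lower Bound on the WADD}

\begin{theorem}\label{thm:lower}
Consider a periodic model with fixed $f_0,\dots,f_m$. If $\gamma\to\infty$ and $L/\log\gamma\to\kappa\in[0,\infty)$, then $\JP^*\ge(1-o(1))\,t(\kappa)\log\gamma$.
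\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Upper Bound on the WADD}

\begin{theorem}\label{thm:upper}
Consider a periodic model and $\lambda>0$ with $g=g(\lambda)>0$. For all $b>0$ and $\delta\in(0,1)$,
\[
\JL(\widetilde\tau(b))\le\frac{b+\lambda(L+2m)+\log\big(\alpha/(\delta g)^2\big)}{(1-\delta)g}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The difficulty is that $Y_k$ can have negative conditional mean, because a mechanism can move to whichever phase the algorithm currently regards as unlikely. The proof shows that such moves gain at most $\lambda$ per transition on average.

\subsection{Asymptotic Optimality}

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem~\ref{thm:lower}, there is a choice of $\lambda=\lambda_\gamma$ for which
\[
\JP^*\sim\JL^*\sim\JL(\widetilde\tau(\log\gamma))\sim t(\kappa)\log\gamma .
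\]
For $\kappa>0$, we have $t(\kappa)>1/I$ if and only if $\underline I<I$.
\end{theorem}
\begin{proof}
Apply Theorems~\ref{thm:arl}--\ref{thm:upper}, letting $\lambda$ run slowly through a minimizing sequence in \eqref{eq:t} and letting $\delta\to0$ slowly. This gives the first claim.

If $\underline I=I$, then $g\equiv I$ by \eqref{eq:g}, so $t(\kappa)=1/I$. If $\underline I<I$ and $\kappa>0$, then
\[
t(\kappa)\ge\inf_{\lambda>0}\frac{1+\lambda\kappa}{\min\{I,\underline I+\lambda m\}}>\frac1I.\qedhere
\]
\end{proof}

The theorem can be read in the terms of \cite{zfv}. With weight $\rho=e^{-\lambda}$, the WD-CuSum statistic pays $\lambda$ per transition and has drift at least $I+\log(1-\rho)$. This is one of the lower bounds in \eqref{eq:g}. The projected CuSum obtains the drift $g(\lambda)$ at the same price, and no rule improves on the resulting delay.

\subsection{Generalization to Arbitrary Phases}

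We now drop periodicity. Let
\[
n_\gamma=\min\{n:K(n)\ge\log\gamma\},\qquad s_n^2=n\big(\log^2(n+1)+8\sqrt\alpha\big).
\]

\begin{theorem}\label{thm:general}
Let $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $K(n)+s_n/\delta+\log(2en/\delta^2)\le\log\gamma$, then $\JP^*\ge(1-2\delta^2)n$.
\item[(ii)] If $K(n)-s_n/\delta\ge\log(2e^2\gamma)$, then $\JL(\widehat\tau(n))\le n/(1-\delta^2)$.
\item[(iii)] Let $\gamma\to\infty$. Let $L$ and the densities vary so that $\alpha$ and $1/I$ stay bounded and $L=O((\log\gamma)^{2-\epsilon})$ for some $\epsilon\in(0,1)$. Then $\JP^*\sim\JL^*\sim n_\gamma$. If in addition $L=o(\log\gamma)$, then $n_\gamma\sim\log\gamma/I$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

The log-likelihood ratio of a general mechanism need not obey a law of large numbers, which the method of \cite{lai,zfv} requires. The smoothing $\mathcal M$ supplies the missing concentration.

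\section{The Gaussian Case}\label{sec:gauss}

Let $f_0=\mathcal N(0,1)$. Let $f_i=\mathcal N(\mu,1)$ for odd $i$ and $f_i=\mathcal N(-\mu,1)$ for even $i\ge2$, where $\mu>0$. Then $I=\mu^2/2$ and $\alpha=e^{\mu^2}$. The case $L=2$, $\mu=0.3$ is simulated in \cite{zfv}. For fixed $L$ and $\mu$, the formula of \cite{zfv} equals $\log\gamma/I$ for all durations. We consider any $L\ge2$ in the regime
\begin{equation}\label{eq:regime}
\gamma\to\infty,\qquad\mu\to0,\qquad L\mu^3+\log(1/\mu)=o(\log\gamma).
\end{equation}

\begin{theorem}\label{thm:gauss}
Let $u>0$ solve $\sinh u-u=2\log\gamma/L$. Under \eqref{eq:regime},
\[
\JP^*\sim\JL^*\sim\frac{\log\gamma+Lu}{I}.
\]
This is attained by the projected CuSum with $b=\log\gamma$ and $\lambda=(u\cosh u-\sinh u)/(\cosh u+1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

The formula has the following interpretation. The least favorable mechanism switches just often enough to keep the posterior log-odds of the current sign in $[-u,u]$. A phase then lasts about $(\sinh u+u)/\mu^2$ samples and reveals about $(\sinh u-u)/2$ nats. The equation for $u$ makes $L$ phases reveal $\log\gamma$ nats in total. For instance, $L\sim\log\gamma$ multiplies the delay $\log\gamma/I$ by about $3.1$.

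For comparison, let $J^{\rm det}$ be defined as $\JL^*$, but with the supremum taken over deterministic durations only.

\begin{proposition}\label{prop:det}
Under \eqref{eq:regime}, $J^{\rm det}\le(1+o(1))\big(2\log\gamma+\sqrt{8L\log\gamma}\big)/I$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:det}.\end{proof}

\begin{corollary}
If \eqref{eq:regime} holds and $L/\log\gamma\to\infty$, then
\[
\JP^*\sim\JL^*\sim\frac{(12L^2\log\gamma)^{1/3}}{I},\qquad
\frac{\JL^*}{J^{\rm det}}\ge\Big(\frac{12^{1/3}}{\sqrt8}-o(1)\Big)\Big(\frac L{\log\gamma}\Big)^{1/6}.
\]
\end{corollary}
\begin{proof}
Here $u\sim(12\log\gamma/L)^{1/3}$. Apply Theorem~\ref{thm:gauss} and Proposition~\ref{prop:det}.
\end{proof}

\section{Conclusions}\label{sec:con}

With $\alpha$ and $1/I$ bounded, the worst-case guarantee of \cite{zfv} extends to $o(\log\gamma)$ phases, even when the transitions react to the data. It can fail with $\kappa\log\gamma$ phases for every $\kappa>0$. For periodic models we found the constant that replaces it and a recursive rule that attains it. For weak Gaussian signals, feedback changes the order of the optimal delay.

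We have not determined the exact worst-case delay of the two algorithms of \cite{zfv} in this model. It also remains open whether the restriction on $L$ in Theorem~\ref{thm:general}(iii) can be relaxed, and whether $n_\gamma$ can be attained efficiently for arbitrary phases.

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Two Useful Lemmas}

We use two standard inequalities, the first by Jensen and the second by Cauchy--Schwarz. For $F,G\ge0$,
\begin{gather}
\E_Q\log F(X_1,\dots,X_n)\le D_n(Q)+\log\E_\infty F,\label{eq:dv}\\
\int Gf_0\le1\ \Longrightarrow\ \int\sqrt G\,f_i\le\sqrt\alpha.\label{eq:cs}
\end{gather}
The first lemma follows the argument of Lai \cite{lai}.

\begin{lemma}\label{lem:lai}
Let $\tau\in\mathcal C_\gamma$ and $n<\gamma$. There is a function $\pi$ of $n$ observations, with values in $[0,1]$, such that $\E_\infty\pi\le n/\gamma$ and $\JP(\tau)\ge n(1-\E_Q\pi)$ for every mechanism $Q$. Consequently, in a periodic model, every unbudgeted $Q$ and every real $a$ satisfy
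\begin{equation}\label{eq:com}
\JP^*\ge n\big[1-Q(\Theta_n>L)-Q(\log\Lambda_n^Q>a)-ne^a/\gamma\big].
\end{equation}
\end{lemma}
\begin{proof}
Some $v$ has $\PP_\infty(\tau\ge v)>0$ and $\PP_\infty(\tau<v+n\mid\tau\ge v)\le n/\gamma$. Otherwise $\PP_\infty(\tau>jn)<(1-n/\gamma)^j$ for all $j\ge1$, which gives $\E_\infty\tau<\gamma$.

Let $\pi(x)$ be the probability that $\tau<v+n$, given $\tau\ge v$ and $(X_v,\dots,X_{v+n-1})=x$. It is an average over the pre-change observations only, so $\PP_v^Q(\tau<v+n\mid\tau\ge v)=\E_Q\pi$. This proves the first claim.

For \eqref{eq:com}, let $Q'$ follow $Q$ until the phase would exceed $L$, and stay in phase $L$ afterwards. Then $\E_{Q'}\pi\le Q(\Theta_n>L)+\E_Q\pi$, and $\E_Q\pi\le Q(\log\Lambda_n^Q>a)+e^a\E_\infty\pi$.
\end{proof}

\begin{lemma}\label{lem:geo}
For every mechanism, unbudgeted or not, and every $\rho\in(0,1)$,
\[
D_n(Q)\ge n\big(I+\log(1-\rho)\big)+\E_Q[\Theta_n-1]\log\rho .
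\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:dv} to
\[
F=\sum_{1\le\theta_1\le\dots\le\theta_n}(1-\rho)^n\rho^{\theta_n-1}\prod_{k=1}^n\frac{f_{\theta_k}(X_k)}{f_0(X_k)}.
\]
The weights are those of independent geometric increments, so $\E_\infty F\le1$. Bound $F$ below by the term $\theta=\Theta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bellman}}\label{app:bellman}

\emph{Existence.} Let $\mathcal K$ be the set of convex functions on $\Delta$ that vanish at the vertex $e_1$ and satisfy $V(p)-V(p')\le\lambda c(p,p')$. It is convex, and compact in the supremum norm.

For $V\in\mathcal K$, the function $\mathcal TV$ is continuous by dominated convergence. It is convex because $f_q(x)V(B(q,x))$ is the perspective of $V$, evaluated at a linear function of $q$. Partial minimization shows that $\mathcal HV$ is convex, and the triangle inequality gives $\mathcal HV(p)-\mathcal HV(p')\le\lambda c(p,p')$.

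The operator $\mathcal H$ is monotone and commutes with adding constants, so it is continuous. By Schauder's theorem, $V\mapsto\mathcal HV-\mathcal HV(e_1)$ has a fixed point $V\in\mathcal K$. Put $g=\mathcal HV(e_1)$. Note that $\max V-\min V\le\lambda m$.

\emph{Comparison.} For continuous $U$ and real $a$,
\begin{equation}\label{eq:comp}
\mathcal HU\ge U+a\ \Longrightarrow\ g\ge a,\qquad \mathcal HU\le U+a\ \Longrightarrow\ g\le a.
\end{equation}
Indeed, at a maximizer $p$ of $U-V$, monotonicity gives $\mathcal HU(p)\le U(p)+g$. At a minimizer the reverse inequality holds. This proves that $g$ is unique. Taking $U=0$ gives $\underline I\le g\le\underline I+\lambda m$.

\emph{A least favorable mechanism.} A \emph{$p$-mechanism} is an unbudgeted mechanism with integrable phases, whose history also includes an initial phase $\Theta_0\le\Theta_1$ with law $p\in\Delta$. Write $N_k=\Theta_k-\Theta_0$, and let $S_k\in\{1,\dots,m\}$ be the residue of $\Theta_k$ modulo $m$. Let $\hat q_k$ and $\hat p_k$ be the laws of $S_k$ given $\F_{k-1}$ and $\F_k$, respectively. Then
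\[
\hat p_k=B(\hat q_k,X_k),\qquad \frac{\Lambda_k^Q}{\Lambda^Q_{k-1}}=\frac{f_{\hat q_k}(X_k)}{f_0(X_k)},\qquad
\E_Q[N_k-N_{k-1}\mid\F_{k-1}]\ge c(\hat p_{k-1},\hat q_k).
\]
Given $\F_{k-1}$, the increment of $\log\Lambda_k^Q+\lambda N_k+V(\hat p_k)-gk$ therefore has mean at least
\[
\lambda c(\hat p_{k-1},\hat q_k)+\mathcal TV(\hat q_k)-V(\hat p_{k-1})-g\ge0 .
\]
Hence, for every bounded $(\F_k)$-stopping time $T$,
\begin{equation}\label{eq:ver}
\E_Q\big[\log\Lambda_T^Q+\lambda N_T+V(\hat p_T)-gT\big]\ge V(p).
\end{equation}

Define $Q^p$ as follows. Run \eqref{eq:rec} from $p_0=p$. Draw $S_k$ given $S_{k-1}$ from a Borel choice of optimal coupling of $p_{k-1}$ and $q_k$, and set $\Theta_k=\Theta_{k-1}+c(S_{k-1},S_k)$. By induction, $\hat q_k=q_k$ and $\hat p_k=p_k$, so equality holds in \eqref{eq:ver} for $Q^p$. In particular,
\begin{equation}\label{eq:block}
\big|D_n(Q^p)+\lambda\E_{Q^p}N_n-gn\big|\le\lambda m .
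\end{equation}

Combining \eqref{eq:block} for $p=e_1$ with Lemma~\ref{lem:geo} for $\rho=e^{-\lambda}$, and letting $n\to\infty$, gives $g\ge I+\log(1-e^{-\lambda})$. Applying \eqref{eq:ver}, with $T=n\to\infty$, to a mechanism that stays in a phase of divergence $I$ gives $g\le I$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If $\kappa=0$, apply \eqref{eq:com} and the weak law of large numbers to a mechanism that stays in a phase of divergence $I$.

Let $\kappa>0$. Fix $0<t<t'<t(\kappa)$ and an integer $r$ with $2m/r\le\kappa(1/t-1/t')$. We claim that some $e_1$-mechanism satisfies
\begin{equation}\label{eq:claim}
\E_QN_r\le r\kappa/t-m,\qquad D_r(Q)\le r/t .
\end{equation}

The set of pairs that dominate $(\E_QN_r,D_r(Q))$ for some $Q$ is convex. If the claim fails, a separating line gives $\lambda,\nu\ge0$, not both zero, with
\[
\lambda\E_QN_r+\nu D_r(Q)\ge\lambda(r\kappa/t-m)+\nu r/t\qquad\text{for all }Q.
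\]
Since $N_r\equiv0$ is allowed and $r\kappa/t>m$, we have $\nu>0$. Normalize to $\nu=1$.

If $\lambda>0$, then \eqref{eq:block} gives
\[
g(\lambda)\ge1/t+\lambda(\kappa/t-2m/r)\ge(1+\lambda\kappa)/t',
\]
so $t(\kappa)\le t'$. If $\lambda=0$, then \eqref{eq:block} gives $g(\lambda')\ge1/t-\lambda'm/r$ for all $\lambda'>0$, and letting $\lambda'\to0$ gives $t(\kappa)\le t$. Both are contradictions, which proves \eqref{eq:claim}.

Now concatenate independent copies of the first $r$ steps of this mechanism. Between copies, advance to the nearest phase congruent to $1$ modulo $m$, which takes fewer than $m$ transitions. Let $n=r\lfloor(1-2\delta)t\log\gamma/r\rfloor$, with $0<\delta<1/2$. By \eqref{eq:claim} and the weak law of large numbers, with probability tending to one we have $\Theta_n\le L$ and $\log\Lambda_n^Q\le(1-\delta)\log\gamma$. Then \eqref{eq:com} gives $\JP^*\ge(1-o(1))n$. Let $\delta\downarrow0$ and $t\uparrow t(\kappa)$.\qed

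\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on $\F_{v-1}$, put $p=p_{v-1}$, and number the post-change observations from $1$. Let $\ell_k=Y_1+\dots+Y_k$. Then $e^{\ell_k}=\Lambda_k^{Q^p}$, and the delay is at most $T_b=\inf\{k:\ell_k\ge b\}$. Put $T=T_b\wedge n$.

Let $Q$ be the true mechanism. Add $m$ to all its phases and adjoin an independent $\Theta_0\sim p$. This leaves the observations unchanged and makes $Q$ a $p$-mechanism with $N_T\le L+m$.

For $\varepsilon\in(0,1)$, let $Q_\varepsilon=(1-\varepsilon)Q^p+\varepsilon Q$. Its likelihood ratio on $\F_T$ is $\Lambda_\varepsilon=(1-\varepsilon)e^{\ell_T}+\varepsilon\Lambda_T^Q$. We have
\begin{align*}
\E_{Q_\varepsilon}\log\Lambda_\varepsilon&\le(1-\varepsilon)\E_{Q^p}\ell_T+\varepsilon\E_Q\log\Lambda_\varepsilon,\\
\E_{Q_\varepsilon}V(\hat p_T)&\le(1-\varepsilon)\E_{Q^p}V(p_T)+\varepsilon\max V .
\end{align*}
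The first line is the nonnegativity of the divergence of $Q^p$ from $Q_\varepsilon$ on $\F_T$. The second is Jensen's inequality: $V$ is convex, and the posterior under $Q_\varepsilon$ is the average of the posteriors under its two components, weighted by their posterior probabilities.

Insert these bounds in \eqref{eq:ver} for $Q_\varepsilon$, subtract $1-\varepsilon$ times the equality for $Q^p$, and divide by $\varepsilon$. This gives
\[
V(p)\le\E_Q[\log\Lambda_\varepsilon+\lambda N_T-gT]+\max V .
\]
Now $\log\Lambda_\varepsilon\le\sum_{k\le n}\max_i\log^+(f_i(X_k)/f_0(X_k))$, which is $Q$-integrable by \eqref{eq:cs}. Letting $\varepsilon\to0$ and using Fatou's lemma, we obtain
\begin{equation}\label{eq:wald}
g\,\E_QT\le\E_Q\ell_T+\lambda(L+2m).
\end{equation}

It remains to bound the overshoot. Let $a=\log(\alpha/(\delta g)^2)$. Since $y\le e^{y/2}$ for all $y$,
\[
\ell_T\le b+Y_T\le b+a+\sum_{k\le T}e^{(Y_k-a)/2}.
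\]
By \eqref{eq:cs}, each summand has conditional mean at most $\sqrt\alpha\,e^{-a/2}=\delta g$. Hence $\E_Q\ell_T\le b+a+\delta g\,\E_QT$. Substitute this in \eqref{eq:wald} and let $n\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{lemma}\label{lem:conc}
Let $G\ge0$ be a bounded function of $n$ observations with $\E_\infty G>0$. Put $F=\mathcal MG$ and $a=\inf_Q\E_Q\log F$. Then $Q(\log F<a-s_n/\delta)\le\delta^2$ for every mechanism $Q$, and $Q(\log F>a+s_n/\delta)\le\delta^2$ for some mechanism $Q$.
\end{lemma}
\begin{proof}
Call a function $H$ \emph{regular} if it is bounded away from $0$ and $\infty$, and $H\ge P_jH/(n+1)$ for each of its arguments $j$. The function $F$ is regular. Indeed, $F\ge n^{-n}\E_\infty G$, and writing $F=(\mathrm{Id}+P_j/n)G_j$ with $G_j\ge0$ gives $F\ge P_jG_j/n=P_jF/(n+1)$.

A finite minimum of regular functions is regular. So is the geometric mean $\Gamma H=\exp\int f_i\log H$, taken over the last argument of a regular $H$. To see this, let $j$ be another argument. Then $\Gamma H\ge\Gamma P_jH/(n+1)$. By Jensen's inequality,
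\[
\frac{\Gamma H}{\Gamma P_jH}\le\int f_i\,\frac{H}{P_jH},
\]
and applying $P_j$ gives $P_j\Gamma H\le\Gamma P_jH$. Hence $\Gamma H\ge P_j\Gamma H/(n+1)$.

Write $x^k=(x_1,\dots,x_k)$. Define $a_n(x^n,i)=\log F(x^n)$ and
\[
a_{k-1}(x^{k-1},i)=\min_{i\le j\le L}\int a_k(x^{k-1},x,j)f_j(x).
\]
By backward induction, every $e^{a_k(\cdot,i)}$ is regular. Under a mechanism $Q$, let $\zeta_k$ be $a_k(X^k,\Theta_k)$ minus its conditional mean given $X^{k-1}$ and $\Theta_1,\dots,\Theta_k$. The $\zeta_k$ are martingale differences, and
\[
\log F\ge a_0(1)+\sum_{k=1}^n\zeta_k .
\]
Equality holds for the mechanism that always moves to a minimizing $j$. Thus $a=a_0(1)$.

Fix $x^{k-1}$ and $j$, and let $y(x)=a_k(x^{k-1},x,j)-\log\int e^{a_k(x^{k-1},\cdot,j)}f_0$. Regularity gives $y\ge-\log(n+1)$, and \eqref{eq:cs} gives $\int e^{y/2}f_j\le\sqrt\alpha$. Since $(y^+)^2\le8e^{y/2}$,
\[
\E_Q\zeta_k^2\le\log^2(n+1)+8\sqrt\alpha .
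\]
Both claims now follow from Chebyshev's inequality.
\end{proof}

\emph{Proof of (i).} The hypothesis implies $n<\gamma$. Given $\tau\in\mathcal C_\gamma$, take $\pi$ from Lemma~\ref{lem:lai} and put $G=\pi+n/\gamma$. By \eqref{eq:M} and \eqref{eq:dv},
\[
a\le K(n)+\log(2en/\gamma)\le-s_n/\delta+\log\delta^2 .
\]
By Lemma~\ref{lem:conc}, some $Q$ has $Q(F>\delta^2)\le\delta^2$. Since $\pi\le\min\{1,F\}$, we get $\E_Q\pi\le2\delta^2$, and Lemma~\ref{lem:lai} applies.

\emph{Proof of (ii).} Put $G=\Lambda^\circ\wedge\alpha^n$, so that $\log G\ge\log\Lambda^\circ-(\Lambda^\circ/\alpha^n)^{1/2}$. Under any mechanism, the density of $X_k$ given $\F_{k-1}$ is a mixture of the $f_i$. Hence $\E_\infty(\Lambda_n^Q)^2\le\alpha^n$, and $\E_Q\sqrt{\Lambda^\circ}\le\alpha^{n/2}$ by Cauchy--Schwarz. With \eqref{eq:M} and \eqref{eq:proj}, this gives $a\ge K(n)-1$.

Lemma~\ref{lem:conc} now yields $Q(F_n<2e\gamma)\le\delta^2$ for every $Q$. Given its past, the continuation of a mechanism is again a mechanism. So the first $j$ disjoint post-change windows all fail to raise an alarm with probability at most $\delta^{2j}$. Summing over $j$ proves (ii).

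\emph{Proof of (iii).} Staying in a phase of divergence $I$ shows that $K(n)\le nI$. Together with Lemma~\ref{lem:geo}, this gives
\begin{equation}\label{eq:ng}
\frac{\log\gamma}I\le n_\gamma\le1+\frac{\log\gamma+L\log(1/\rho)}{I+\log(1-\rho)}
\end{equation}
whenever the last denominator is positive. Since $I\le\log\alpha$, it follows that $n_\gamma\to\infty$. Also $n_\gamma=O((\log\gamma)^{2-\epsilon})$, so $s_{2n_\gamma}=o(\log\gamma)$. If $L=o(\log\gamma)$, taking $\rho$ small in \eqref{eq:ng} gives $n_\gamma\sim\log\gamma/I$.

Next we show that $K(n)/n$ is nondecreasing, by the argument for Han's inequality \cite{han}. Deleting the pair $(\Theta_k,X_k)$ from a mechanism $Q$ leaves a mechanism $Q^{(k)}$, by the tower property. For $k\le n$, the difference $D_n(Q)-D_{n-1}(Q^{(k)})$ is the conditional divergence of $X_k$ from $f_0$ given the other $n-1$ observations. By convexity, it is at least the conditional divergence given $X^{k-1}$. Summing over $k$ and using the chain rule,
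\[
(n-1)D_n(Q)\ge\sum_{k=1}^nD_{n-1}(Q^{(k)})\ge nK(n-1).
\]

Consequently, $K(n)\le(1-\delta)\log\gamma$ at $n=\lfloor(1-\delta)(n_\gamma-1)\rfloor$, and $K(n)\ge(1+\delta)\log\gamma$ at $n=\lceil(1+\delta)n_\gamma\rceil$. For large $\gamma$, parts (i) and (ii) apply at these two values of $n$. Use Theorem~\ref{thm:arl} and let $\delta\to0$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Put $h=u/2$ and $A=\sinh u+u$, so that
\[
\frac{\log\gamma+Lu}{I}=\frac{LA}{\mu^2}.
\]
When $u$ is bounded we have $u^3\asymp\log\gamma/L$. Hence \eqref{eq:regime} implies $\mu/h\to0$ in all cases.

Parametrize $q\in\Delta$ by $q(1)-q(2)=\tanh y$. The Bayes update is then $y\mapsto y+\mu x$. With $\phi(y)=y\tanh y$, we have
\begin{equation}\label{eq:id}
\frac{f_q(x)}{f_0(x)}=e^{-I}\,\frac{\cosh(y+\mu x)}{\cosh y},\qquad
\int f_q(x)\phi(y+\mu x)\,dx=\phi(y)+\mu^2 .
\end{equation}
The second identity follows from the first and from
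\[
\E_\infty[(y+\mu X)\sinh(y+\mu X)]=e^I(y\sinh y+\mu^2\cosh y).
\]

\subsection*{Upper bound}

We first show that, for every $\mu>0$ and the stated $\lambda$,
\begin{equation}\label{eq:glow}
g(\lambda)\ge I\tanh^2h .
\end{equation}
Let $\beta=\cosh u/(1+\cosh u)$, so that $2\beta-1=\tanh^2h$. Let $U_0(y)=\beta\phi(y)-\log\cosh y$, an even function. Its derivative with respect to $\tanh y$ is
\[
\beta y-\tfrac12(1-\beta)\sinh2y .
\]
This expression has $y$-derivative $(1-\beta)(\cosh u-\cosh2y)$. So it increases on $[-h,h]$ and decreases outside, and its values at $\pm h$ are $\pm\lambda/2$.

Let $U=U_0$ on $[-h,h]$, and continue $U$ along its tangents, as an affine function of $\tanh y$ on each side. Then $U$ is convex and continuous on $\Delta$, $U\ge U_0$, and $|U(p)-U(q)|\le\lambda c(p,q)$.

For $|y|\le h$, the bound $U\ge U_0$ and \eqref{eq:id} give
\[
\mathcal TU\ge\beta(\phi(y)+\mu^2)-\log\cosh y-I=U+I\tanh^2h .
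\]
For $h<|y|\le\infty$, Jensen's inequality gives $\mathcal TU\ge U+D(f_q\|f_0)$. The mean of $f_q$ is $\mu\tanh y$, so $D(f_q\|f_0)\ge I\tanh^2y\ge I\tanh^2h$. By the Lipschitz bound on $U$, it follows that $\mathcal HU\ge U+I\tanh^2h$. Now \eqref{eq:comp} proves \eqref{eq:glow}.

Substituting $\log\gamma=L(\sinh u-u)/2$ gives
\[
\log\gamma+\lambda L=\tfrac12LA\tanh^2h .
\]
Moreover, $\lambda\le u=O(\log\log\gamma)$. Since $h\ge\mu$ eventually, \eqref{eq:glow} gives $\log(1/g)=O(\log(1/\mu))=o(\log\gamma)$. Theorem~\ref{thm:upper}, with $\delta\to0$ slowly, therefore yields $\JL(\widetilde\tau(\log\gamma))\le(1+o(1))LA/\mu^2$.

\subsection*{Lower bound}

Fix $\delta\in(0,1/2)$. By passing to subsequences, we may assume that $u\to\infty$ or that $u$ is bounded.

\textbf{\emph{Case 1:}} $u\to\infty$. Then $Lu=o(\log\gamma)$. Stay in phase $1$, and take $n=\lfloor(1-2\delta)\log\gamma/I\rfloor$. The log-likelihood ratio is $\mathcal N(nI,2nI)$, and $\log n=o(\log\gamma)$. Hence \eqref{eq:com} with $a=(1-\delta)\log\gamma$ gives $\JP^*\ge(1-o(1))n$. Let $\delta\to0$.

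\textbf{\emph{Case 2:}} $u$ is bounded. Implied constants below may depend on $\delta$ and on this bound. Let $n=\lfloor(1-2\delta)LA/\mu^2\rfloor$. Then
\[
L\to\infty,\qquad n\mu^2\to\infty,\qquad n\mu^2h^2\asymp\log\gamma,\qquad\log n=o(\log\gamma).
\]

\emph{The mechanism.} Let $\sigma_k=\pm1$ be the sign of the mean of $X_k$, with $\sigma_1$ uniform. Put $y_0=0$ and $\tilde y_k=y_{k-1}+\mu X_k$, and let $y_k$ be $\tilde y_k$ clipped to $[-h,h]$. Write $r_k=(|\tilde y_k|-h)^+$. If $\sigma_k\tilde y_k>h$, set $\xi_k=1$ with probability
\begin{equation}\label{eq:flip}
1-\frac{1+\tanh h}{1+\tanh(h+r_k)}\le(1-\tanh h)\,r_k=\frac{2r_k}{e^u+1}.
\end{equation}
In all other cases set $\xi_k=0$. The inequality holds because $\log(1+\tanh y)$ has derivative $1-\tanh y$. Finally, let $\sigma_{k+1}=(-1)^{\xi_k}\sigma_k$.

This defines an unbudgeted mechanism $Q$ with $\Theta_n\le2+\sum_{k\le n}\xi_k$. By induction, $\E_Q[\sigma_k\mid\F_k]=\tanh\tilde y_k$ and $\E_Q[\sigma_{k+1}\mid\F_k]=\tanh y_k$.

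\emph{The number of transitions.} Let $z_k=\sigma_{k+1}y_k$ and $\tilde z_k=\sigma_k\tilde y_k$. Given the past observations and $\sigma_1,\dots,\sigma_k$, the increment $\tilde z_k-z_{k-1}$ is $\mathcal N(\mu^2,\mu^2)$. Let
\[
\psi(z)=z+\tfrac12e^{-2(z+h)},
\]
a convex function with its minimum at $-h$. The conditional mean of $\psi(\tilde z_k)$ is $\psi(z_{k-1})+\mu^2$.

If $\tilde z_k\le h$, then $\xi_k=0$ and $\psi(z_k)\le\psi(\tilde z_k)$. If $\tilde z_k=h+r_k>h$, then
\[
\psi(z_k)+A\xi_k=\psi(h)+\xi_k\big(A+\psi(-h)-\psi(h)\big)=\psi(h)+\tfrac12\xi_k(e^u+1)(1-e^{-2u}).
\]
Since $\psi'(h)=1-e^{-2u}$, \eqref{eq:flip} shows that the average of this over $\xi_k$ is at most $\psi(h)+r_k\psi'(h)\le\psi(\tilde z_k)$. Hence
\[
d_k=\psi(z_k)-\psi(z_{k-1})+A\xi_k
\]
has conditional mean at most $\mu^2$.

On $[-h,h]$ we have $0\le\psi'\le1$. Thus $A\sum_{k\le n}\xi_k\le\sum_{k\le n}d_k+u$, and so $A\,\E_Q\sum_{k\le n}\xi_k\le n\mu^2+u$. Also $|d_k|\le\mu|X_k|$ when $\xi_k=0$, and $0\le d_k\le A$ when $\xi_k=1$. Therefore $\sum_{k\le n}\E_Qd_k^2=O(n\mu^2)$. Chebyshev's inequality for the martingale part of $\sum_kd_k$ gives
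\[
A\sum_{k\le n}\xi_k\le(1+o_P(1))\,n\mu^2 .
\]
By the choice of $n$, it follows that $Q(\Theta_n>L)\to0$.

\emph{The likelihood ratio.} By \eqref{eq:id},
\[
M_n=\sum_{k\le n}\big[\phi(\tilde y_k)-\phi(y_{k-1})-\mu^2\big]
\]
is a martingale. Since $|\phi'(y)|\le2|y|$ and $\mu\le h$, we have $\E_QM_n^2=O(n\mu^2h^2)=O(\log\gamma)$. Next, $\phi(\tilde y_k)-\phi(y_k)\ge r_k\tanh h$, and these differences sum to $M_n+n\mu^2-\phi(y_n)$. Hence
\begin{equation}\label{eq:r1}
\E_Q\sum_{k\le n}r_k\le n\mu^2/\tanh h .
\end{equation}

We also need higher moments of $r_k$. Given the past and $\sigma_k$, each of the two variables $\zeta=\pm\tilde y_k-h$ is normal, with variance $\mu^2$ and mean at most $\mu^2\le\mu$. The standard normal tail $\bar\Phi$ is log-concave, so for $s,s'\ge0$,
\[
\PP(\zeta>s+s')\le\PP(\zeta>s')\,\bar\Phi(s/\mu-1)/\bar\Phi(-1).
\]
Multiply by $j(j-1)s^{j-2}$ and integrate over $s$ and $s'$. This gives $\E(\zeta^+)^j=O(\mu^{j-1})\,\E\zeta^+$, and therefore
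\begin{equation}\label{eq:rj}
\E_Qr_k^j=O(\mu^{j-1})\,\E_Qr_k,\qquad j=2,4 .
\end{equation}

Let
\[
\eta(y)=\frac{\tanh y}{\phi'(y)}=\frac{\sinh2y}{\sinh2y+2y},\qquad G(y)=\log\cosh y-\eta(h)\phi(y).
\]
By \eqref{eq:id} and telescoping,
\begin{equation}\label{eq:llr}
\log\Lambda_n^Q=nI\big(2\eta(h)-1\big)+\eta(h)M_n+G(y_n)+\sum_{k\le n}\big[G(h+r_k)-G(h)\big].
\end{equation}
The first term equals $n\mu^2(\sinh u-u)/(2A)$, which is at most $(1-2\delta)\log\gamma$. The second is $O_P(\sqrt{\log\gamma})$, and the third is bounded.

For the last term, note that $\eta$ is smooth and even with bounded derivative, so $\eta'(y)=O(|y|)$. Since $G'(y)=\phi'(y)(\eta(y)-\eta(h))$, we get $|G(h+r)-G(h)|=O(h^2r^2+r^4)$. By \eqref{eq:r1} and \eqref{eq:rj}, the sum in \eqref{eq:llr} has expected absolute value
\[
O\big((h^2\mu+\mu^3)\,n\mu^2/h\big)=O\big((\mu/h)\log\gamma\big)=o(\log\gamma).
\]

Thus $Q(\log\Lambda_n^Q>(1-\delta)\log\gamma)\to0$. Now \eqref{eq:com} gives $\JP^*\ge(1-o(1))n$, and letting $\delta\to0$ completes the proof.\qed

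\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

We scan with the classical chi-square test \cite{ingster}. Fix $\delta>0$, and let
\[
b=\log(2\gamma),\qquad a=\sqrt{8Lb}+2b,\qquad r=\Big\lceil\frac{(1+\delta)a}{L\mu^2}\Big\rceil .
\]
At each time $k\ge2Lr$, split the last $2Lr$ observations into $2L$ blocks of length $r$. Stop if the sum of the squared block sums, divided by $r$, is at least $2L+a$.

Under $\PP_\infty$ this statistic is $\chi^2_{2L}$. By \cite[Lemma 1]{lm}, $\PP(\chi_d^2\ge d+2\sqrt{db}+2b)\le e^{-b}$. The union bound in the proof of Theorem~\ref{thm:arl} then shows that the ARL is at least $\gamma$.

Now let the durations be deterministic. In a post-change window, at least $L$ blocks contain no transition. The statistic is therefore noncentral chi-square with noncentrality $\nu\ge Lr\mu^2\ge(1+\delta)a$. Its mean is $2L+\nu$ and its variance is $4L+4\nu$. By Chebyshev's inequality, the window fails to raise an alarm with probability $O((L+\nu)/\nu^2)=O(1/b)$.

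Disjoint windows are independent, so the delay is at most $(1+o(1))2Lr$. Finally, $r\ge\sqrt{b/(L\mu^4)}\to\infty$, so $2Lr\sim(1+\delta)a/I$. Let $\delta\to0$.\qed

\end{document}
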